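# The Price of a Focus Region in Bandit Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a well-positioned convex body, the online Newton method of Fokkema, van der Hoeven, Lattimore and Mayo has stochastic regret $\tilde O(d^{3/2}\sqrt n)$. It samples from Gaussians and keeps the minimiser within squared Mahalanobis distance $F=\tilde O(d^2)$ of their means. We prove that any algorithm with these two properties, for any $F\ge d$ and any update rule, has worst-case regret $\Omega(d^2\sqrt n/(F\log n)^{1/4})$ when $\mathrm{poly}(d,F)\le n\le e^{cd}$. Moreover, $F\le cd^2/\log n$ forces regret $n/\mathrm{poly}(d)$. So, up to logarithms, the method's focus region cannot be made smaller, and its regret is optimal for a region of that size. We also prove an $\Omega(d^{3/2}\sqrt{n/\log n})$ bound on the ball, with binary feedback and no focus assumption. It covers Gaussians that are not too narrow initially, stay away from the boundary, and contract only in response to curvature.

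## 1 Introduction

In stochastic bandit convex optimisation a learner minimises an unknown convex function $\ell:K\to[0,1]$ from noisy values and pays for every point it tries. Here $K\subset\mathbb R^d$ is a convex body with $\mathbb B(1)\subset K\subset\mathbb B(D)$. By John's theorem, a change of coordinates always achieves $D=d$. In round $t$ the learner plays $A_t\in K$ and sees $Y_t=\ell(A_t)+\varepsilon_t$. Its regret is
$$\mathrm{Reg}_n=\sum_{t=1}^n\Big(\ell(A_t)-\inf_{x\in K}\ell(x)\Big).$$

Fokkema et al. [FHLM24] gave an online Newton method with regret $\tilde O(Md^2\sqrt n)$, where $M=\tilde O(d^{-1/2})$ for a suitable position of $K$. The method samples from $\mathcal N(\mu_t,\Sigma_t)$. Its analysis is an induction showing that, with high probability, the minimiser $x_\star$ never leaves the *focus region*:
$$\|x_\star-\mu_t\|^2_{\Sigma_t^{-1}}\le F,\tag{1}$$
with $F=\tilde O(M^2d^3)=\tilde O(d^2)$. One might hope to lower the regret with a better surrogate, estimator or update. We show that no such change improves the exponent $3/2$ while this invariant is kept.

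Call an algorithm **Gaussian** if in each round it does the following.

1. It chooses $\mu_t\in\mathbb R^d$ and $\Sigma_t\succ0$ as arbitrary functions of the past and of private randomness.
2. It draws $X_t\sim\mathcal N(\mu_t,\Sigma_t)$.
3. It plays $X_t$ if $\|X_t\|\le1/2$, and otherwise any point of $K$ with norm at least $1/2$.

Call it **$F$-focused** if, for every 1-Lipschitz convex loss with a unique minimiser $x_\star\in\mathbb B(1/2)$, the expected number of rounds in which (1) holds is at least $n/2$.

Throughout, $d$ exceeds a universal constant and $2\le n\le e^{cd}$ for a small universal $c>0$. In the first two theorems the noise is independent $\mathcal N(0,1/4)$.

**Theorem 1.** *Let $F\ge d$. For every $F$-focused Gaussian algorithm there is a 1-Lipschitz convex loss $\ell:K\to[0,1]$ with*
$$\mathbb E[\mathrm{Reg}_n]\ge c\min\left\{\frac nD\sqrt{\frac dF},\ \frac{d^2\sqrt n}{(F\log n)^{1/4}}\right\}.$$

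The second term is the smaller once $n\ge D^2d^3\sqrt F$.

**Theorem 2.** *Let $d\le F\le cd^2/\log n$. There is a 1-Lipschitz convex loss $\ell:K\to[0,1]$ on which every $F$-focused Gaussian algorithm has $\mathbb E[\mathrm{Reg}_n]\ge c(n/D)\sqrt{d/F}$.*

The algorithm of [FHLM24] projects $X_t$ radially onto $(1-\epsilon)K$ with $\epsilon\le1/2$, so it is Gaussian in this sense. The proof of their Theorem 2 shows that it is $\tilde O(d^2)$-focused in the position above. This has three consequences.

- Its regret is optimal up to logarithms among all $\tilde O(d^2)$-focused Gaussian algorithms, on every body so positioned, once $n\ge D^2d^4$.
- Its value of $F$ is, up to logarithms, the smallest that is compatible with $\mathrm{poly}(d)\sqrt n$ regret.
- At long horizons, a focused Gaussian algorithm with regret $d^{3/2-a}\sqrt n$ needs $F=\tilde\Omega(d^{2+4a})$. Reaching the exponent $4/3$ would need $F=\tilde\Omega(d^{8/3})$.

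The next result concerns dropping the focus region while keeping a Newton-type covariance update. Let $K=\mathbb B(1)$, and let the feedback be binary: $Y_t\in\{0,1\}$ with mean $\ell(A_t)$. Put $L=C\log n$ for a large universal $C$, and $\mathcal E_t=\{\|X_t\|\le1/2\}$. Round $t$ is **interior** if
$$V_t:=\|\mu_t\|^2+\operatorname{tr}\Sigma_t\le1/L.$$
A Gaussian algorithm is **curvature-driven** if the following holds in every interior round. Whenever the loss of that round is replaced by a convex quadratic $f:K\to[0,1]$, and $f''v=0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E_t}\|v\|^2_{\Sigma_{t+1}^{-1}}\,\Big|\,\text{past}\Big]\le\Big(1+\frac1n\Big)\|v\|^2_{\Sigma_t^{-1}}.\tag{2}$$
In words, the precision does not grow on average along a direction without curvature.

**Theorem 3.** *In this setting, run a curvature-driven algorithm on $\ell(x)=\frac12+\frac18\|x\|^2$ from $\Sigma_1=\sigma^2I$ with $\sigma^2\ge\sqrt{d/n}$. If with probability at least $1/2$ all rounds are interior, then*
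$$\mathbb E[\mathrm{Reg}_n]\ge c\,d^{3/2}\sqrt{n/\log n}.$$

Fokkema et al. remark that in the stochastic setting their means need only be projected onto $(1-\epsilon)K$. Theorem 3 applies to that version over a wide range of parameters.

**Corollary 4.** *On the same instance, the bound of Theorem 3 holds for the stochastic version of Algorithm 1 of [FHLM24], with means projected only onto $(1-\epsilon)K$, whenever*
$$\epsilon\le\frac12,\qquad\lambda\le\frac1d,\qquad\sqrt{\frac dn}\le\sigma^2\le\frac1{10dL},\qquad\eta\le(dL)^{-3/2}n^{-1/4}.$$

Their tuning has $\eta$ proportional to $n^{-1/2}$ and lies in this range at long horizons. By contrast, $\tilde O(d\sqrt n)$ regret is possible for well-conditioned losses on the ball when the curvature is known [HL14].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm HS}$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Also $\|x\|_A^2=x^\top Ax$. The centred ball of radius $r$ is $\mathbb B(r)$ in $\mathbb R^d$ and $\mathbb B_m(r)$ in $\mathbb R^m$. The universal constants $c,C>0$ may change between occurrences. Three standard inequalities and a small-ball estimate are stated in Appendix B.

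**Related work.** Focus regions appear in the kernel method of Bubeck, Lee and Eldan [BLE17]. The method of [FHLM24] builds on that of Lattimore and György [LG23]. Bakhtiari et al. [BJLR26] obtained $\tilde O(d^{3/2}\sqrt n)$ adversarial regret with a method of the same kind.

For unrestricted algorithms in the stochastic setting, the best lower bound we know is $\Omega(d^{4/3}\sqrt n)$, due to Rajaraman and Han [RH26]. It was extended to every body by Obozov et al. [ODG27]. Nguyen and Do [ND27] generalise the construction to other norms and show that their bound cannot pass the exponent $4/3$. They also report recent upper bounds on the ball, with exponents $17/12$ (mt0-svg) and about $1.408$ (Peng and Wu). A lower bound with exponent $3/2$ must therefore restrict the algorithm. The nearest precedent for such a restriction is the work of Hu et al. [HPGS16] on the limits of gradient estimators.

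Our proofs borrow several ideas.

- The hidden linear map, and the use of its posterior Fisher information, come from [RH26].
- Hiding a long spike on a ball is classical in oracle lower bounds [BGK+01]. Related losses were used against Thompson sampling in [BLS25].
- The potential for Theorem 3 is adapted from matrix exponential weights [TRW05].

Obozov et al. also describe an obstruction to covering a level set from queries, which is close in spirit to Theorem 2.

**Noise.** Both of our noise models are centred and satisfy $\mathbb E\exp(\varepsilon_t^2)\le2$ conditionally, so both are allowed in [FHLM24].

## 2 Overview of the analysis

**A minimiser that cannot be found.** Let the loss be $s$ times the distance to a disc of radius $\rho\approx\sqrt{\log(n)/d}$ in a subspace of dimension proportional to $d$. Attach a spike that ends at a random point of the subspace at constant distance. With high probability no query notices it, yet its tip could be the minimiser.

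A focused algorithm must therefore keep a standard deviation of order $F^{-1/2}$ along most directions of the subspace. Its samples then have length of order at least $\sqrt{d/F}$. If $F\ll d^2/\log n$, they land outside the disc, which gives Theorem 2.

**A subspace that is expensive to learn.** Now let the subspace be unknown and of dimension $d/2$. If the Gaussian is also wide across the subspace, the regret is of order $ns\sqrt{d/F}$. If it is narrow, its covariance reveals the subspace, and we show that learning the subspace costs regret of order $d^3/(s\rho)$. Balancing over $s$ gives Theorem 1.

The two hidden objects work together. The invariant acts at distance of order one, while the observations expose the subspace only at distance $\rho$.

**Curvature is paid for with noise.** For Theorem 3 we perturb the off-diagonal Hessian entries of the loss until the Hessian is singular. Condition (2) then says that the diagonal of the precision can grow only if its off-diagonal entries fluctuate. A concave potential limits these fluctuations.

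## 3 Hidden minimisers

Let $m\in\{\lfloor d/2\rfloor,d\}$ and $\rho=\sqrt{\log(100n)/(8m)}$. The standing assumptions give $m\ge200$ and $\sqrt2\rho\le1/4$.

**Lemma 5.** *Let $U\in\mathbb R^{d\times m}$ with $\|U\|\le\sqrt2$, let $S=U\mathbb B_m(\rho)$, and let $0<s\le1/(2D)$. If an $F$-focused Gaussian algorithm is run on $\ell=s\operatorname{dist}(\cdot,S)$, then*
$$\frac1n\sum_{t=1}^n\mathbb P\Big(\|\Sigma_t^{-1/2}U\|_{\rm HS}\le80\sqrt{mF}\Big)\ge\frac13.$$

*Proof.* Draw $v\sim\mathcal N(0,I_m/(16m))$ independently of the run. Let $S_v=\operatorname{conv}(S\cup\{Uv\})$ and $\ell_v=s\operatorname{dist}(\cdot,S_v)$. Both $\ell$ and $\ell_v$ are convex, $\frac12$-Lipschitz and take values in $[0,\frac12]$ on $K$.

Fix $a\in K$, let $a'$ be its nearest point in $S$, and put $r=a-a'$. Optimality of $a'$ gives
$$\langle r,a'\rangle=\max_{z\in S}\langle r,z\rangle=\rho\|U^\top r\|.$$
If $\langle U^\top r,v\rangle\le\rho\|U^\top r\|$, then $a'$ is also the nearest point in $S_v$, so $\ell_v(a)=\ell(a)$. This condition fails with probability at most $e^{-8m\rho^2}=1/(100n)$.

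Couple the runs on $\ell$ and $\ell_v$ through the same randomness and noise. By a union bound along the run on $\ell$, they coincide with probability at least $0.99$.

By Chebyshev's inequality, $\|v\|^2\le1/8$ with probability at least $1-2/m\ge0.99$. Fix such a $v$. For small $\zeta>0$, the loss $\ell_v+\zeta\|\cdot-Uv\|$ is 1-Lipschitz, takes values in $[0,1]$, and has the unique minimiser $Uv\in\mathbb B(1/2)$. The relative entropy between its run and the run on $\ell_v$ is at most $2n\zeta^2(D+1)^2$. Letting $\zeta\to0$ shows that, on $\ell_v$, the events
$$E_t=\big\{\|Uv-\mu_t\|^2_{\Sigma_t^{-1}}\le F\big\}$$
have average probability at least $1/2$. Hence in the run on $\ell$, with $v$ random, their average probability is at least $0.99/2-0.01\ge0.48$.

In that run $v$ is independent of $(\mu_t,\Sigma_t)$. Lemma 8 gives
$$\mathbb P(E_t\mid\mu_t,\Sigma_t)\le\frac{8\sqrt{mF}}{\|\Sigma_t^{-1/2}U\|_{\rm HS}}.$$
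This is at most $0.1$ when the denominator exceeds $80\sqrt{mF}$. The average in the lemma is therefore at least $0.38$. ∎

## 4 Hidden subspaces

Let $m=\lfloor d/2\rfloor$ and $k=d-m$, and write actions as $a=(x,y)\in\mathbb R^m\times\mathbb R^k$. For $\Theta\in\mathbb R^{k\times m}$ define
$$U_\Theta=\begin{pmatrix}I_m\\ \Theta\end{pmatrix},\qquad\Gamma_\Theta=\begin{pmatrix}-\Theta&I_k\end{pmatrix},\qquad f_\Theta(a)=\min_{\|p\|\le\rho}\|a-U_\Theta p\|.$$
Suppose that $\|\Theta\|\le1$ and that $p$ attains the minimum. Then $\|U_\Theta\|\le\sqrt2$ and
$$\|x-p\|\le f_\Theta(a),\qquad\|\Gamma_\Theta a\|\le\sqrt2f_\Theta(a),\qquad\|a\|-\sqrt2\rho\le f_\Theta(a)\le\|a\|.\tag{3}$$
The middle inequality follows from $\|y-\Theta x\|\le\|y-\Theta p\|+\|p-x\|$.

Give $\Theta$ the prior with density proportional to
$$(1-\|\Theta\|)_+^2\exp(-32k\|\Theta\|_{\rm HS}^2).$$
Run any algorithm on $sf_\Theta$, and let $R=s\sum_t\mathbb Ef_\Theta(A_t)$ be its Bayesian regret. Let $\mathscr F_t$ be generated by $Y_1,\dots,Y_t$ and all of the algorithm's randomness, so that $A_{t+1}$ is $\mathscr F_t$-measurable. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathscr F_t]$.

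**Lemma 6.** *Suppose that $s\rho R\le mk^2$. Let $0\le t\le n$ and $\alpha\in(0,1)$. If $\mathcal C$ is an $\mathscr F_t$-measurable set of matrices with Frobenius diameter at most $\sqrt{\alpha m}$, then*
$$\mathbb P(\Theta\in\mathcal C)\le\frac{84}{\log(1/\alpha)}.$$

*Proof.* The map $\Theta\mapsto f_\Theta(a)$ is Lipschitz. So the square root of every posterior density is Lipschitz with compact support. The gradient of the log posterior density at the true $\Theta$ is almost surely
$$S_t=S_0+4s\sum_{u=1}^t\varepsilon_u\nabla_\Theta f_\Theta(A_u).$$
Define the $m\times m$ matrix $G_t=k^2I+\mathbb E_t[S_t^\top S_t]$.

**Step 1: The prior.** Under the Gaussian factor alone, the entries of $\Theta$ have variance $1/(64k)$, so $\|\Theta\|$ has mean at most $1/4$. By Jensen's inequality, $(1-\|\Theta\|)_+^2$ has mean at least $9/16$ under that factor. The function $(1-\|\Theta\|)_+$ is 1-Lipschitz in the Frobenius norm, and $\|\Theta\|^2_{\rm HS}\le m$ on the support. Hence
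$$\mathbb E\|S_0\|_{\rm HS}^2\le8\cdot\tfrac{16}9+2(64k)^2m\le9000k^2m.$$
The arithmetic–geometric mean inequality gives $\log\det(G_0/k^2)\le10m$.

**Step 2: Information is bought with regret.** Fix a round $u$. Write $A_u=(x,y)$ and $f=f_\Theta(A_u)$, and let $p$ attain the minimum that defines $f$.

For every matrix $E$ we have $f_{\Theta+E}(A_u)\le f+\|Ep\|$. Taking $E$ of rank one shows that $(\nabla_\Theta f)^\top\nabla_\Theta f\preceq pp^\top$. The noise $\varepsilon_u$ has variance $1/4$ and is independent of $\Theta$ and the past, so
$$\mathbb E_{u-1}[G_u]\preceq G_{u-1}+4s^2\,\mathbb E_{u-1}[pp^\top].\tag{4}$$

For any $\mathscr F_{u-1}$-measurable vector $w$, integration by parts against the posterior gives
$$\mathbb E_{u-1}\big[(\Theta x-y)^\top S_{u-1}w\big]=-k\langle x,w\rangle.$$
Take $w=G_{u-1}^{-1}x$ and apply Cauchy–Schwarz and (3):
$$\|x\|^2_{G_{u-1}^{-1}}\le\frac{\mathbb E_{u-1}\|\Theta x-y\|^2}{k^2}\le\frac{2\,\mathbb E_{u-1}[f^2]}{k^2}.$$
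Since $G_{u-1}\succeq k^2I$ and $\|p-x\|\le f$, it follows that
$$\mathbb E_{u-1}\|p\|^2_{G_{u-1}^{-1}}\le\frac{6\,\mathbb E_{u-1}[f^2]}{k^2}.$$

If $\|A_u\|\le3\rho$, then $f^2\le3\rho f$ by (3). Otherwise $f\ge\rho$, and we use instead $\|p\|^2_{G_{u-1}^{-1}}\le\rho^2/k^2\le\rho f/k^2$. In both cases
$$\mathbb E_{u-1}\|p\|^2_{G_{u-1}^{-1}}\le\frac{18\rho\,\mathbb E_{u-1}[f]}{k^2}.$$
Combining this with (4) and the concavity of $\log\det$, and summing over rounds,
$$\mathbb E\log\det(G_t/k^2)\le10m+\frac{72s\rho R}{k^2}\le82m.\tag{5}$$

**Step 3: Entropy.** Condition on $\mathscr F_t$. Let $N=km$ and let $h$ be the differential entropy of $\Theta$. The matrix $\Theta G_t^{1/2}$ has entropy $h+\frac k2\log\det G_t$ and Fisher information $\operatorname{tr}(G_t^{-1}\mathbb E_t[S_t^\top S_t])\le m$. Stam's inequality gives
$$h\ge\frac N2\log\frac{2\pi e}k-\frac k2\log\det(G_t/k^2).$$

Let $q$ be the posterior mass of $\mathcal C$. Inside $\mathcal C$, the matrix $\Theta$ is confined to a Frobenius ball of radius $\sqrt{\alpha m}$. Outside, it is confined to one of radius $\sqrt m$. Gaussians maximise entropy for a given second moment, so
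$$h\le\log2+\frac N2\log\frac{2\pi e}k-\frac{qN}2\log\frac1\alpha.$$
Comparing the two bounds gives
$$q\log(1/\alpha)\le2+\frac1m\log\det(G_t/k^2).$$
Take expectations and use (5). ∎

## 5 Proof of Theorems 1 and 2

By Lemma 8, for any nonzero matrix $\Gamma$ that is independent of the Gaussian draw in round $t$,
$$\mathbb P\Big(\|\Gamma X_t\|>\tfrac14\|\Gamma\Sigma_t^{1/2}\|_{\rm HS}\ \Big|\ \Gamma,\mu_t,\Sigma_t\Big)\ge\frac12.\tag{6}$$

**Step 1: Small focus regions.** Apply Lemma 5 with $m=d$, $U=I$ and $s=1/(2D)$, so that $\ell(a)=s(\|a\|-\rho)_+$. On the event in that lemma,
$$\operatorname{tr}\Sigma_t\ge\frac{d^2}{\operatorname{tr}\Sigma_t^{-1}}\ge\frac d{6400F}.$$
By (6), we then have $\|A_t\|\ge\sqrt{d/F}/320$ with conditional probability at least $1/2$. When $F\le cd^2/\log n$, this length is at least $2\rho$. Therefore
$$\mathbb E[\mathrm{Reg}_n]\ge\frac n6\cdot\frac s{640}\sqrt{\frac dF},$$
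which proves Theorem 2.

**Step 2: A cheap covariance identifies the subspace.** For Theorem 1, use the prior of Section 4 with some $s\le1/(2D)$, and suppose that $s\rho R\le mk^2$. Fix the universal constant $\alpha$ with $84/\log(1/\alpha)=1/12$. Put $b=\frac\alpha{160}\sqrt{m/F}$ and
$$\mathcal C_t=\Big\{\Theta':\ \|\Theta'\|\le1,\ \ \|\Sigma_t^{-1/2}U_{\Theta'}\|_{\rm HS}\le80\sqrt{mF},\ \ \|\Gamma_{\Theta'}\Sigma_t^{1/2}\|_{\rm HS}\le b\Big\}.$$
This set is $\mathscr F_{t-1}$-measurable. For any two members $\Theta',\Theta''$,
$$\Theta''-\Theta'=\Gamma_{\Theta'}U_{\Theta''}=\big(\Gamma_{\Theta'}\Sigma_t^{1/2}\big)\big(\Sigma_t^{-1/2}U_{\Theta''}\big).$$
The nuclear norm of a product is at most the product of the Frobenius norms, and $\|\Theta''-\Theta'\|\le2$. Hence
$$\|\Theta''-\Theta'\|_{\rm HS}^2\le2\|\Theta''-\Theta'\|_*\le160\,b\sqrt{mF}=\alpha m.$$
Lemma 6 gives $\mathbb P(\Theta\in\mathcal C_t)\le1/12$. Lemma 5 applies for each value of $\Theta$, so
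$$\frac1n\sum_{t=1}^n\mathbb P\Big(\|\Gamma_\Theta\Sigma_t^{1/2}\|_{\rm HS}>b\Big)\ge\frac13-\frac1{12}=\frac14.\tag{7}$$

**Step 3: Regret.** On the event in (7), inequality (6) gives $\|\Gamma_\Theta X_t\|>b/4$ with conditional probability at least $1/2$. Suppose this happens.

- If $\|X_t\|\le1/2$, then $A_t=X_t$, and (3) gives $f_\Theta(A_t)\ge b/6$.
- Otherwise $\|A_t\|\ge1/2$, and (3) gives $f_\Theta(A_t)\ge1/4\ge b/6$.

Thus $R\ge nsb/48$. Removing the supposition of Step 2, we have shown that for every $s\le1/(2D)$,
$$R\ge\min\left\{\frac{mk^2}{s\rho},\ \frac{nsb}{48}\right\}.$$

**Step 4: Tuning.** Choose $s=\min\{1/(2D),\sqrt{mk^2/(\rho nb)}\}$. Then $mk^2/(s\rho)\ge nsb$, so
$$R\ge\frac1{48}\min\left\{\frac{nb}{2D},\ \sqrt{\frac{mk^2nb}\rho}\right\}.$$
We have $b\ge c\sqrt{d/F}$ and $b/\rho\ge cd/\sqrt{F\log n}$. Some $\Theta$ has expected regret at least $R$, which proves Theorem 1. ∎

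## 6 Proof of Theorem 3

Write $P_t=\Sigma_t^{-1}$ and $R=\mathbb E[\mathrm{Reg}_n]$. The first round is interior with positive probability, so $d\sigma^2\le1$ and $n\ge d^3$. Since $n\le e^{cd}$, we may assume $d\ge3L$.

In an interior round, a Gaussian tail bound gives $\mathbb P(\mathcal E_t^c\mid\text{past})\le n^{-20}$. The conditional second moment of $\|X_t\|$ is $V_t$, and its fourth moment is at most $3V_t^2$. By Cauchy–Schwarz, $\mathbb E[\|A_t\|^2\mid\text{past}]\ge V_t/2$. Therefore
$$\mathbb E\sum_{t\text{ interior}}V_t\le16R.\tag{8}$$

For $P\succeq0$ define
$$\Psi(P)=\inf_{Q\succeq I/2}\Big\{\operatorname{tr}(PQ)+\frac1L\operatorname{tr}e^{L(I-Q)}\Big\}\ \ge\ \frac12\operatorname{tr}P.$$
If $I\preceq P\preceq e^{L/4}I$, the convex objective is stationary at $Q_0=I-L^{-1}\log P$. In that case $\Psi(P)=\operatorname{tr}(PQ_0)+L^{-1}\operatorname{tr}P$.

**Lemma 7.** *In an interior round with $P_t\preceq e^{L/4}I$,*
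$$\mathbb E\big[\Psi(\mathbf 1_{\mathcal E_t}P_{t+1})\mid\text{past}\big]\le\Big(1+\frac1n\Big)\Psi(P_t)+\frac{6L}d\operatorname{tr}\Sigma_t.$$

*Proof.* Condition on the past, drop the index $t$, and put $P'=\mathbf 1_{\mathcal E}P_{t+1}$. Use an orthonormal basis in which $P$ is diagonal. Then $Q_0=\operatorname{diag}(q_i)$ with $q_i\in[3/4,1]$. Set $c_{ii}=0$ and, for $i\ne j$,
$$c_{ij}=\frac{q_i+q_j}{d-2}-\frac{\sum_lq_l}{(d-1)(d-2)}\in\Big[0,\frac3d\Big].$$
These weights satisfy $\sum_jc_{ij}=q_i$.

For $\omega\in\{\pm1\}^d$ and $z=x-\mu$, let
$$f_\omega(x)=\ell(x)-\frac18\sum_{i,j}\frac{c_{ij}\,\omega_i\omega_j\,z_iz_j}{\sqrt{q_iq_j}}.$$
Up to an affine function, $f_\omega$ equals
$$\frac18\sum_{i<j}c_{ij}\left(\frac{\omega_iz_i}{\sqrt{q_i}}-\frac{\omega_jz_j}{\sqrt{q_j}}\right)^2.$$
So $f_\omega$ is convex, and $f_\omega''v=0$ for $v_i=\omega_i\sqrt{q_i}$. Also $|f_\omega-\ell|\le\|z\|^2/8\le9/32$ on $K$, so $f_\omega$ takes values in $[0,1]$.

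On $\mathcal E$, the likelihood ratio of $Y$ under $f_\omega$ against $\ell$ is $1+(f_\omega(X)-\ell(X))\chi$, where
$$\chi=\frac{Y-\ell(X)}{\ell(X)(1-\ell(X))}\in[-3,3].$$
Apply (2) to $f_\omega$ and $v$, and average over uniform $\omega$. With $z=X-\mu$ and $Z_{ij}=\frac14\mathbf 1_{\mathcal E}\,\chi\,c_{ij}z_iz_j$, this gives
$$\mathbb E\operatorname{tr}\big(P'(Q_0-Z)\big)\le\Big(1+\frac1n\Big)\operatorname{tr}(PQ_0).\tag{9}$$

On $\mathcal E$ we have $\|z\|\le1$, so $\|Z\|\le\|Z\|_{\rm HS}\le9/(4d)\le1/L$. In particular $Q_0-Z\succeq I/2$. Since $Z$ has zero diagonal, $\operatorname{tr}(PZ)=0$. By the Golden–Thompson inequality and $e^u\le1+u+u^2$ for $|u|\le1$,
$$\operatorname{tr}e^{L(I-Q_0+Z)}\le\operatorname{tr}(Pe^{LZ})\le\operatorname{tr}P+L^2\operatorname{tr}(PZ^2).\tag{10}$$
Finally,
$$\mathbb E\operatorname{tr}(PZ^2)\le\frac{81}{16d^2}\,\mathbb E\big[\|z\|_P^2\|z\|^2\big]=\frac{81(d+2)}{16d^2}\operatorname{tr}\Sigma\le\frac6d\operatorname{tr}\Sigma.$$
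Take $Q=Q_0-Z$ in the definition of $\Psi(P')$ and use (9) and (10). ∎

We now prove the theorem. Let
$$T=16e\Big(\frac{2d}{\sigma^2}+\frac{96LR}d\Big),$$
which is at most $e^{L/4}$. Let $\tau$ be the first $t\le n$ at which the round is not interior, or $\operatorname{tr}P_t>T$, or $\mathcal E_{t-1}$ has failed. Here $\mathcal E_0$ is the sure event, and $\tau=n+1$ if there is no such $t$.

Taking $Q=I$ shows that $\Psi(P_1)\le2d/\sigma^2$. Lemma 7 and (8) then give
$$\mathbb E\Psi(\mathbf 1_{\mathcal E_{\tau-1}}P_\tau)\le e\Big(\frac{2d}{\sigma^2}+\frac{96LR}d\Big)=\frac T{16}.$$
By Markov's inequality, $\mathbf 1_{\mathcal E_{\tau-1}}\operatorname{tr}P_\tau>T$ has probability at most $1/8$. Hence
$$\mathbb P(\tau=n+1)\ge\frac12-\frac18-n^{-19}\ge\frac14.$$
On this event $\operatorname{tr}\Sigma_t\ge d^2/T$ in every round, so (8) yields $16R\ge nd^2/(4T)$. Substituting the value of $T$,
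$$R\ge c\min\Big\{nd\sigma^2,\ d^{3/2}\sqrt{n/L}\Big\}.$$
The assumption $\sigma^2\ge\sqrt{d/n}$ completes the proof. ∎

## 7 Discussion

**What a better algorithm must do.** These results concern classes of algorithms and do not raise the unrestricted minimax bound. For $n\ge D^2d^4$, Theorem 1 says that a Gaussian method that improves on the exponent $3/2$ must often leave the exact minimiser outside every ellipsoid (1) with $F=\tilde O(d^2)$. The two-scale method of [ODG27] for simple regret suggests one way to do so: it learns a Gaussian at a coarse accuracy and then samples at a finer scale. We do not know whether the rate $F^{-1/4}$ is tight when $F$ is polynomially larger than $d^2$.

**Other sampling distributions.** Theorems 1 and 2 use the law of $X_t$ only through (6). For a log-concave law with covariance $\Sigma_t$, Borell's lemma and the Paley–Zygmund inequality give (6) with other universal constants. Both theorems therefore hold for log-concave exploration.

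**The boundary.** Theorem 3 does not cover runs that are likely to approach the boundary. There the convex extension of [FHLM24] supplies curvature that the loss does not have. This is why Corollary 4 bounds $\eta$ and $\sigma$ from above.

**Constants.** We have not optimised the constants, and the one in Theorem 1 is extremely small.

## Appendix A: Proof of Corollary 4

The range of $\sigma$ implies $n\ge d^3$. Consider an interior round and drop the index $t$. Let $W=\Sigma^{-1/2}(X-\mu)/(1-\lambda)$. Let $r\le(1-\lambda)^{-d}\le4$ be the density ratio of $\mathcal N(\mu,(1-\lambda)^2\Sigma)$ to $\mathcal N(\mu,\Sigma)$ at $X$. On $\mathcal E$, the algorithm of [FHLM24] computes
$$g=\frac{Yr}{1-\lambda}\Sigma^{-1/2}W,\qquad H=\frac{\lambda Yr}{(1-\lambda)^2}\Sigma^{-1/2}(WW^\top-I)\Sigma^{-1/2}.$$
Its new precision is $\Sigma_+^{-1}=\Sigma^{-1}+\eta H/2$, which is positive definite because $Y\in\{0,1\}$. Its new mean is $\mu_+=\mu-\eta\Sigma_+g$ whenever that point lies in $(1-\epsilon)K$. Its behaviour off $\mathcal E$, or in rounds that are not interior, will not matter.

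If $Y$ is replaced by $f(X)$ for a quadratic $f$ on $\mathbb R^d$, these formulas have means $f'(\mu)$ and $\lambda f''$.

**Step 1: The algorithm is curvature-driven.** A quadratic with values in $[0,1]$ on $K$ satisfies $|f(x)|\le C(1+\|x\|^2)$ everywhere. By Cauchy–Schwarz, restricting to $\mathcal E$ changes the mean of $v^\top Hv$ by at most $Cn^{-10}\|v\|^2_{\Sigma^{-1}}$. The unrestricted mean is zero when $f''v=0$, so (2) holds.

**Step 2: The rounds are interior.** Let $\mathcal G=\mathcal E\cap\{\|W\|^2\le dL\}$, which fails with probability at most $2n^{-20}$. Put $E=\frac\eta2\Sigma^{1/2}H\Sigma^{1/2}$, so that $\Sigma_+=\Sigma^{1/2}(I+E)^{-1}\Sigma^{1/2}$. On $\mathcal G$,
$$\|E\|\le C\eta L\le\tfrac12,\qquad\|\Sigma^{1/2}g\|\le C\sqrt{dL}.$$
Expanding $(I+E)^{-1}$ shows that $V_+=\|\mu_+\|^2+\operatorname{tr}\Sigma_+$ satisfies, on $\mathcal G$,
$$V_+\le V-2\eta\langle\mu,\Sigma g\rangle-\frac\eta2\operatorname{tr}(\Sigma^2H)+C\eta^2dL^2V.$$
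Since $\ell'(\mu)=\mu/4$ and $\ell''=I/4$, both terms that are linear in $\eta$ have nonpositive unrestricted mean. Restricting them to $\mathcal G$ costs at most $n^{-2}$, as in Step 1. Hence
$$\mathbb E[\mathbf 1_{\mathcal G}V_+\mid\text{past}]\le V+C\eta^2dL^2V+n^{-2}.$$

If $V_+\le1/L$, no projection occurs and the next round is interior. Stop when $\mathcal G$ first fails or $V_+$ first exceeds $1/L$. Initially $V_1=d\sigma^2$. By (8) and Markov's inequality, some round fails to be interior with probability at most
$$L\Big(d\sigma^2+C\eta^2dL^2R+\frac1n\Big)+2n^{-19}\le\frac15+\frac{CR}{d^2\sqrt n}.$$
If $R>d^{3/2}\sqrt n$ there is nothing to prove. Otherwise this probability is at most $1/2$ for large $d$, and Theorem 3 applies. ∎

## Appendix B: Technical lemmas

We use three published inequalities.

1. **Stam's inequality** [DCT91]. A density $p$ on $\mathbb R^N$ with finite variance and $\sqrt p\in H^1$ has differential entropy at least $\frac N2\log(2\pi eN/\mathcal I)$, where $\mathcal I=\int\|\nabla\log p\|^2p$.
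2. **The Golden–Thompson inequality** [Bha97]. For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
3. **Gaussian matrices** [Ver18, Theorem 7.3.1]. A $k\times m$ matrix of independent standard Gaussians has expected operator norm at most $\sqrt k+\sqrt m$.

**Lemma 8.** *Let $\xi$ be a standard Gaussian vector, $A$ a nonzero matrix, $b$ a vector and $r>0$. Then*
$$\mathbb P(\|A\xi-b\|\le r)\le\frac{2r}{\|A\|_{\rm HS}}.$$

*Proof.* Let $s_i$ be the singular values of $A$. In the singular bases, one-dimensional Gaussian integrals give
$$\mathbb E\exp\big(-\|A\xi-b\|^2/r^2\big)\le\prod_i\big(1+2s_i^2/r^2\big)^{-1/2}\le\frac r{\sqrt2\,\|A\|_{\rm HS}}.$$
Apply Markov's inequality and use $e/\sqrt2<2$. ∎
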